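# Worst-Case False Alarm Probability of the Normalized Matched Filter Detector in Arbitrary Stationary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The threshold $x\in(0,1]$ of the normalized matched filter (NMF) is usually computed from the time-bandwidth product, $N$, under a white Gaussian noise model. This paper asks what false alarm probability can be guaranteed if the complex baseband noise is only known to be stationary, and which signal gives the best guarantee. No signal can guarantee less than $\min\{1,\lfloor x^{-2}\rfloor/N\}$. With high probability, a random binary code guarantees $(1+o(1))/(Nx^2)$ whenever $Nx^2/\log^5N\to\infty$. This determines the minimax value asymptotically when also $x\to0$. For the linear chirp the worst case is instead of order $\min\{1,1/(Nx^4)\}$, and we determine, up to constants, how it depends on the dynamic range of the noise. Some growth condition on $Nx^2$ is necessary: if $Nx^2\ge35$ is held fixed, no signal attains the constant one.

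## 1. Introduction

A sonar receiver looks for a known signal by sliding a window along its input. The NMF divides the correlation in each window by the norm of the samples in that window, so the noise level need not be estimated. Diamant [1] studied this detector for hydroacoustic signals of large time-bandwidth product, $N$. In white Gaussian noise its output has second moment $1/N$, and its false alarm probability does not depend on the shape of the signal. With a linear frequency modulation (LFM) chirp, Diamant also observed that the Gaussian threshold remained adequate for a carrier interference and for recorded sea noise containing transients.

This observation leads to the question of the present paper. How much false alarm protection does the normalization provide by itself, with no model for the noise, and does the signal shape still not matter? We take the supremum of the false alarm probability over all stationary noise processes. This equals the largest fraction of time for which any input can hold the sliding NMF above its threshold.

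Existing guarantees use more structure. The Gaussian analysis rests on invariance [2] and extends to compound-Gaussian noise whose level is constant over the window [3]. For a constant-modulus signal and independent circularly symmetric noise samples, the tail comparison of [4], as sharpened in [5], gives the bound $4.47e^{-Nx^2}$. In [6], signals and correlators are optimized for i.i.d. non-Gaussian signal-induced noise. None of these results covers arbitrary dependent noise.

For a single window, Bessel's inequality allows at most $1/x^2$ orthonormal templates to reach correlation $x$. A related count governs the user capacity of spread-spectrum systems [7]. A sliding detector, however, has a different denominator at each position, as in cyclic sums of Shapiro type [8]. This changes the answer. The chirp has a bounded spectrum, so its shifts satisfy Bessel's inequality up to a constant. Nevertheless, for $x\ge N^{-1/4}$ it can be driven to order $1/x^4$ alarms per signal duration (Theorem 5).

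Our main result is that the best possible number of alarms per signal duration is $(1+o(1))/x^2$, provided that $x\to0$ and $Nx^2/\log^5N\to\infty$ (Theorem 4). The lower bound comes from the complex plank theorem. The upper bound comes from a partition of time adapted to the input. For fixed $Nx^2\ge35$, an argument based on Szemerédi's theorem shows that the constant must exceed one (Theorem 3). To our knowledge, this minimax problem has not been studied before.

Section 2 sets up the model. Section 3 gives bounds for general signals, and Section 4 evaluates binary codes and the chirp. Section 5 concludes. Appendix A determines the worst-case second moment of every signal up to a constant. Table 1 collects the notation.

| Notation | Explanation |
|---|---|
| $s_k$, $N$ | signal samples and their number |
| $S(z)$ | $\sum_k\bar s_kz^k$ |
| $y_k$ | received samples |
| $W_\tau$, $E_\tau$ | window starting at $\tau$ and its energy |
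| $r_\tau$, $x$ | NMF output and detection threshold |
| $P^*(s,x)$ | worst-case probability of false alarm |
| $M(s)$ | worst-case second moment of the NMF |

*Table 1: Main notation.*

## 2. System Model

Let $N\ge2$ and let $s=(s_0,\dots,s_{N-1})\in\mathbb C^N$ have unit norm. Put $s_k=0$ for all other $k$. The signal has *constant modulus* if $|s_k|^2=1/N$ for $0\le k<N$. For a complex input $(y_k)$ and a finite set $I\subset\mathbb Z$, write
$$E(I)=\sum_{k\in I}|y_k|^2,\qquad c_\tau(I)=\sum_{k\in I}\bar s_{k-\tau}y_k .$$
With $W_\tau=\{\tau,\dots,\tau+N-1\}$ and $E_\tau=E(W_\tau)$, the NMF is
$$r_\tau=|c_\tau(W_\tau)|/\sqrt{E_\tau},$$
where $0/0=0$ throughout. An *alarm* occurs at $\tau$ if $r_\tau\ge x$, where $0<x\le1$. We study
$$P^*(s,x)=\sup\Pr(r_0\ge x),\qquad M(s)=\sup\mathbb E\,r_0^2 ,$$
with suprema over all strictly stationary complex processes $y$. Upper bounds on these quantities apply to real noise as well. The symbol $\asymp$ denotes equality up to absolute constant factors.

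Let $A_T$ be the largest number of alarms that a deterministic input can produce at $\tau=0,\dots,T-1$. Then
$$\frac{A_T}{T+N-1}\le P^*(s,x)\le\frac{A_T}{T}.\tag{1}$$
The right inequality follows by taking the expected number of alarms. For the left one, repeat an extremal block of $T+N-1$ samples periodically and apply a uniform random shift. Thus $P^*=\lim A_T/T$. The same argument applies to $M$, with $\sum r_\tau^2$ in place of the alarm count.

We will repeatedly use the Cauchy–Schwarz inequality for a family of disjoint sets,
$$\Big|\sum_Ic_\tau(I)\Big|^2\le\Big(\sum_IE(I)\Big)\sum_I\frac{|c_\tau(I)|^2}{E(I)}.\tag{2}$$

## 3. Probability of False Alarm Analysis

### 3.1 Lower Bound

Ball's complex plank theorem [9] implies that for any vectors $w_1,\dots,w_m\in\mathbb C^n$ there is a unit vector $b$ with $|\langle b,w_j\rangle|\ge\|w_j\|/\sqrt m$ for all $j$.

**Theorem 1.** *Every signal satisfies*
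$$P^*(s,x)\ge\min\{1,\lfloor x^{-2}\rfloor/N\}.\tag{3}$$
*Moreover, if $m\ge1$ is an integer and the last $\ell$ samples of $s$ have energy greater than $mx^2$, then*
$$P^*(s,x)\ge m/(\ell+m).\tag{4}$$

*Proof.* Apply the plank theorem to $\min\{N,\lfloor x^{-2}\rfloor\}$ cyclic shifts of $s$, and repeat $b$ with period $N$. Every window has energy one, and each chosen shift gives one alarm per period. This proves (3).

For (4), divide time into blocks of length $\ell+m-1$. For $0\le d<m$, consider the window that ends at the $(\ell+d)$th sample of a block. Let $w_d$ be the part of the shifted signal lying in that block. Then $\|w_d\|^2>mx^2$, so some unit vector $b$ has $|\langle b,w_d\rangle|>x$ for all $d$.

Fill successive blocks with $b,Qb,Q^2b,\dots$. The energy preceding a block is at most $1/(Q^2-1)$ times the energy of that block. For large $Q$, each block therefore yields $m$ alarms, and (1) gives (4). ∎

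### 3.2 Upper Bound

For a finite set $A\subset\mathbb Z$ and an interval $I$, define the matrix
$$V_{A,I}=\big(\sqrt N\,\bar s_{k-\tau}\big)_{\tau\in A,\ k\in I}.$$
Let $\Gamma(s)$ be the least $\Gamma\ge1$ such that, in operator norm,
$$\|V_{A,I}\|\le\sqrt{|I|}+\Gamma\sqrt{|A|}\qquad\text{for all }A\text{ and all intervals }I\text{ with }|I|\le N.\tag{5}$$

**Theorem 2.** *If $\varepsilon=\big(\Gamma(s)^2\log_2N/(Nx^2)\big)^{1/3}$ is less than $1/9$, then*
$$P^*(s,x)\le\frac{1}{(1-9\varepsilon)^2\,Nx^2}.$$

*Proof.* Fix $T$ and an input whose alarm set $A\subset[0,T)$ has $A_T$ elements. We build one partition of time that serves all alarm windows at once.

*The partition.* A window *cuts* an interval if it meets the interval without containing it. Call an interval $I$ *admissible* if $|I|\le N$ and $E(I)\le\varepsilon E_\tau$ for every $\tau\in A$ such that $W_\tau$ cuts $I$. Single points are admissible.

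Partition $\{0,\dots,T+N-2\}$ into as few admissible intervals as possible, and call them *parts*. By minimality, the union of two adjacent parts is not admissible. A window cuts at most two parts, so
$$\sum_{I\text{ meets }W_\tau}E(I)\le(1+2\varepsilon)E_\tau,\qquad\tau\in A.\tag{6}$$

*Few parts carry the energy of a window.* Call a part $I$ *heavy* for $\tau\in A$ if it meets $W_\tau$ and $E(I)>E_\tau/N^2$. We claim that at most
$$J=40\varepsilon^{-1}\log_2N$$
parts are heavy for a given $\tau$.

Group the parts contained in $W_\tau$ into consecutive pairs, leaving at most one over. Let $G$ be the union of a pair. It is not admissible and has length at most $N$. Hence some $W_{\tau'}$ cuts it with $E_{\tau'}<E(G)/\varepsilon$. The two windows have equal length, so $W_{\tau'}$ contains all of $W_\tau$ to the left of $G$ or all of $W_\tau$ to the right of $G$.

Now fix $h>0$ and consider only the unions with $h<E(G)\le2h$. By the preceding paragraph, each has fewer than $2/\varepsilon$ such unions on one of its two sides. Their number is therefore at most $2\lceil2/\varepsilon\rceil\le6/\varepsilon$.

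The range $(E_\tau/N^2,E_\tau]$ is covered by at most $3\log_2N$ ranges $(h,2h]$. Each union contains two parts. Including the unpaired part and the cut parts, we get at most $36\varepsilon^{-1}\log_2N+3\le J$ heavy parts.

*Counting the alarms.* At most $N$ parts meet $W_\tau$. Those that are not heavy have total energy at most $E_\tau/N$, and so contribute at most $\sqrt{E_\tau/N}$ to the correlation. Note that $Nx^2>1$ because $\varepsilon<1$. By (2) and (6), every $\tau\in A$ satisfies
$$(\sqrt N x-1)^2\le(1+2\varepsilon)\sum_{I\text{ heavy for }\tau}\frac{N|c_\tau(I)|^2}{E(I)}.$$
Let $A(I)$ be the set of alarms for which $I$ is heavy, so that $\sum_I|A(I)|\le J|A|$. Sum over $\tau\in A$, and apply (5) and Minkowski's inequality:
$$\frac{\sqrt Nx-1}{\sqrt{1+2\varepsilon}}\sqrt{|A|}\le\Big(\sum_I\|V_{A(I),I}\|^2\Big)^{1/2}\le\sqrt{T+N}+\Gamma\sqrt{J|A|}.$$
The choice of $\varepsilon$ gives $\Gamma\sqrt J=\sqrt{40}\,\varepsilon\sqrt Nx$ and $1\le\varepsilon\sqrt Nx$. Dividing by $\sqrt{|A|}$ and letting $T\to\infty$, we obtain
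$$(P^*)^{-1/2}\ge\big((1-\varepsilon)^2-\sqrt{40}\,\varepsilon\big)\sqrt Nx\ge(1-9\varepsilon)\sqrt Nx.\qquad∎$$

### 3.3 Thresholds of Order $N^{-1/2}$

Theorem 2 requires $Nx^2$ to grow with $N$. The next result shows that some condition of this kind is necessary.

**Theorem 3.** *Fix $u>0$. For every sequence of signals $s^{(N)}\in\mathbb C^N$,*
$$\liminf_{N\to\infty}P^*\big(s^{(N)},\sqrt{u/N}\big)\ge\frac{1.03}{u+1.03}.$$
*If the signals have constant modulus, the lower limit is at least $\min\{1,5/(4u)\}$.*

The first bound exceeds $1/u$ for $u\ge35$. The proof rests on the fact that an analytic function cannot have nearly constant hyperbolically weighted modulus. An obstruction of this type is studied in [10].

*Proof.* Pass to a subsequence along which $P^*$ tends to its lower limit $p$. By (3), $p>0$, and we may assume $p<1$. We may also assume that the measures $\sum_k|s_k|^2\delta_{k/N}$ converge weakly to a probability measure $a$ on $[0,1]$.

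The input $y_k=z^k$ gives a constant NMF output. For large $N$ this output is below the threshold, since $P^*<1$. Hence $|S(z)|^2\le u$ for $|z|\le1$. Put
$$F_{N,\omega}(\zeta)=S\big(e^{i\omega-\zeta/N}\big),\qquad\operatorname{Re}\zeta>0,$$
with $\omega$ uniform on the circle. By Montel's theorem these functions lie in a compact set for locally uniform convergence. Along a further subsequence they converge in law to a bounded random analytic function $F$, whose law is invariant under vertical translations.

*Step 1. Almost surely,*
$$2\operatorname{Re}\zeta\,|F(\zeta)|^2\le pu\quad\text{for all }\zeta.\tag{7}$$
By invariance and continuity, it suffices to prove $2\sigma|q|^2\le pu$ for each $\sigma>0$ and each $q$ in the support of $F(\sigma)$. Suppose this fails, and choose
$$p<\alpha<\alpha'<\min\{1,2\sigma|q|^2/u\}.$$
Approximate in $L^2$ the unit-norm multiple of the indicator of an arc of normalized length $\alpha'$, and shift the frequencies to be nonnegative. This gives $\kappa>0$ and $g(t)=\sum_{j=0}^Lg_je^{ijt}$, with $\sum|g_j|^2=1$, such that
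$$\sqrt{2\sigma}\,|q|\,|g(t)|\ge\sqrt u+2\kappa\tag{8}$$
on a finite union of arcs of measure at least $\alpha$. Let $\eta=\kappa/\sqrt{2\sigma(L+1)}$. For some $\delta>0$ and all large $N$, the set $\Omega_N=\{\omega:|F_{N,\omega}(\sigma)-q|<\eta\}$ has measure at least $\delta$.

By Szemerédi's theorem [11], there is an $n$ such that every subset of $\{1,\dots,n\}$ of size at least $\delta n/2$ contains an arithmetic progression of $L+1$ terms. We average this statement as in [12]. For independent uniform $\omega,\theta$, the set $\{1\le j\le n:\omega+j\theta\in\Omega_N\}$ has at least that size with probability at least $\delta/2$. There are at most $n^2$ progressions. For one with first term $j_0$ and step $d$, the pair $(\omega+j_0\theta,d\theta)$ is again uniform. Hence
$$\Pr(\omega+j\theta\in\Omega_N\text{ for }0\le j\le L)\ge\delta/(2n^2).$$
For each large $N$ we can thus choose such a pair with $\theta/2\pi$ irrational and with $\min_{1\le j\le L}|1-e^{ij\theta}|$ bounded away from zero independently of $N$.

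Take $y_k=z^kg(k\theta)$, where $z=e^{i\omega-\sigma/N}$. Then
$$|c_\tau(W_\tau)|=|z|^\tau\Big|\sum_jg_je^{ij\tau\theta}F_{N,\omega+j\theta}(\sigma)\Big|\ge|z|^\tau\big(|q||g(\tau\theta)|-\eta\sqrt{L+1}\big).$$
Expanding $|g|^2$ and summing geometric series gives $E_\tau\le|z|^{2\tau}\big(N/(2\sigma)+O(1)\big)$, uniformly in $\tau$. For large $N$, an alarm therefore occurs whenever $t=\tau\theta$ satisfies (8). Equidistribution and (1) give $P^*\ge\alpha>p$ for all large $N$, a contradiction.

*Step 2. An inequality for $a$.* Suppose $f$ is analytic in the unit disc and $(1-|w|^2)|f(w)|^2\le1$. For $0<\rho<1$, the Schwarz–Pick lemma applied to $\sqrt{1-\rho^2}\,f(\rho w)$ gives
$$|f'(0)|\le t+\frac{1-|f(0)|^2}{t},\qquad t=\frac{\rho}{\sqrt{1-\rho^2}}.$$
Minimizing over $t>0$ yields $|f(0)|^2+|f'(0)|^2/4\le1$.

By (7), this applies for every $\lambda>0$ to
$$f(w)=\sqrt{\frac{\lambda}{pu}}\;\frac{1}{1-w}\,F\Big(\frac\lambda2\,\frac{1+w}{1-w}\Big).$$
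Thus $\lambda|F|^2+\frac\lambda4|F+\lambda F'|^2\le pu$ at $\zeta=\lambda/2$. Take expectations. They can be computed by Parseval's identity before passing to the limit, since the functions are uniformly bounded. The result is
$$\int_0^1\lambda\,\varphi(\lambda t)\,a(dt)\le pu,\qquad\varphi(v)=e^{-v}\Big(1+\frac{(1-v)^2}{4}\Big).\tag{9}$$
The function $\varphi$ is decreasing, and $\Phi(v)=\int_v^\infty\varphi=e^{-v}(5+v^2)/4$.

*Step 3. Conclusion.* For constant-modulus signals, $a$ is Lebesgue measure. Letting $\lambda\to\infty$ in (9) gives $pu\ge5/4$.

In general, put $\beta=1.03$ and suppose that $p<\beta/(u+\beta)$. Then $a((1-t,1])\le\beta t$ for $0<t\le1$. Otherwise (4), with $\ell=\lceil tN\rceil$ and $m=\lfloor\beta tN/u\rfloor$, would give $p\ge\beta/(u+\beta)$. So $a$ is stochastically smaller than the uniform law on $[1-1/\beta,1]$. Since $5(1-1/\beta)<0.15$, inequality (9) with $\lambda=5$ gives
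$$pu\ge\beta\big(\Phi(0.15)-\Phi(5)\big)>\beta(1.08-0.06)>\beta,$$
which contradicts the supposition. ∎

## 4. Performance Evaluation

We now apply the analysis to two families of signals and then compare the signal energy they require for detection.

### 4.1 Binary Codes

**Theorem 4.** *Let $s_k=\xi_k/\sqrt N$, with independent uniform signs $\xi_k$. There is an absolute constant $C$ such that, for large $N$, $\Gamma(s)\le C\log^2N$ with probability at least $1-N^{-3/2}$. If $Nx^2/\log^5N\to\infty$, codes with this property satisfy $P^*(s,x)\le(1+o(1))/(Nx^2)$. If in addition $x\to0$, or $x^{-2}$ is an integer, then*
$$\inf_sP^*(s,x)=\frac{1+o(1)}{Nx^2}.\tag{10}$$

The code is drawn once, and the noise may depend on it.

*Proof.* By Theorems 1 and 2, only the bound on $\Gamma$ is needed. We use [13, Theorem 1.1], which gives an absolute constant $c_0\ge1$ with the following property. Let $\xi$ be a vector of independent uniform signs on $\mathbb Z_n$, let $m\ge2$ and $0<\delta<1$, and fix $\Omega\subset\mathbb Z_n$ with $|\Omega|\ge c_0\delta^{-2}m\log^2m\log^2n$. Then, with probability at least $1-n^{-\log n\log^2m}$, the circular convolution satisfies
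$$\|(\xi*v)|_\Omega\|^2\le(1+\delta)|\Omega|\,\|v\|^2$$
for all $v$ with at most $m$ nonzero entries.

In (5) we may translate so that $I=[0,\ell)$ and then discard zero rows, so that $A\subset(-N,N)$. Let $n=N^2$, extend the code by independent signs to $\mathbb Z_n$, and set $\tilde V_{A,I}=(\xi_{k-\tau\bmod n})$. The differences $k-\tau$ lie in $(-N,2N)$, so $\mathbb E[\tilde V_{A,I}\mid s]=V_{A,I}$.

For $\ell\le N$ and $2\le m\le2N$, put
$$b=c_0m\log^4n,\qquad\ell'=\max\{\ell,\lceil4b\rceil\},\qquad\delta=\sqrt{b/\ell'}\le1/2.$$
For large $N$ we have $\ell'\le n$. The quoted theorem with $\Omega=[0,\ell')$ gives, for all $|A|\le m$,
$$\|\tilde V_{A,I}\|\le\sqrt{\ell'}\,(1+\delta/2)\le\sqrt\ell+3\sqrt b .$$
By a union bound, for large $N$ this holds for all $\ell$ and $m$ except with probability at most $N^{-2}$.

Put $\Gamma_0=3\sqrt{2c_0}\log^2n$ and
$$Z(V)=\max_{A\ne\emptyset,\,I}\Big(\frac{\|V_{A,I}\|-\sqrt{|I|}}{\sqrt{|A|}}-\Gamma_0\Big)_+ .$$
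Taking $m=\max\{2,|A|\}$ shows that $Z(\tilde V)=0$ outside the exceptional event. The Frobenius norm gives $Z(\tilde V)\le\sqrt N$ always. Since $Z$ is convex in the entries, Jensen's inequality gives $\mathbb EZ(V)\le\mathbb EZ(\tilde V)\le N^{-3/2}$. By Markov's inequality, $\Pr(\Gamma(s)>\Gamma_0+1)\le N^{-3/2}$. ∎

Explicit codes suffice in a smaller range. Suppose $s$ has constant modulus and $N|\sum_{k\in I}s_k\bar s_{k+d}|\le\mu$ for all intervals $I$ and all $d\ne0$, where $\mu\ge1$. Gershgorin's theorem gives $\|V_{A,I}\|^2\le|I|+\mu|A|$, so $\Gamma\le\sqrt\mu$.

For a maximal-length shift-register sequence, the shift-and-add property turns each such sum into a sum of consecutive signs of the periodic sequence. Its discrete Fourier transform has modulus at most $\sqrt{N+1}$, so completing the sum gives $\mu=O(\sqrt N\log N)$, as in [14]. These sequences therefore attain (10) when $x\to0$ and $x^2\sqrt N/\log^2N\to\infty$.

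### 4.2 LFM Chirp

The baseband LFM chirp sampled at the Nyquist rate is $s_k=N^{-1/2}e^{i\pi k^2/N}$. Its worst case depends on how much the noise level can vary. Let $P_D^*$ be the supremum of $\Pr(r_0\ge x)$ over stationary processes with $1\le E_0\le D$ almost surely, and put $P_\infty^*=P^*$.

**Theorem 5.** *For the chirp, all $N\ge2$, $0<x\le1$ and $2\le D\le\infty$,*
$$P_D^*\asymp\min\Big\{1,\ \frac{\log D}{Nx^2},\ \frac1{Nx^4}\Big\}.$$

*Proof.* *Upper bounds.* Van der Corput's estimate [15, Theorem 5.9] bounds a sum of $N$ consecutive terms $e^{2\pi if(k)}$ with constant $f''=\nu>0$ by $O(N\nu^{1/2}+\nu^{-1/2})$. With $\nu=1/N$, it shows that $|S(z)|^2\le B$ on $|z|=1$ for an absolute constant $B$. By Parseval's identity, every finite set $I$ satisfies
$$\sum_\tau|c_\tau(I)|^2\le B\,E(I).\tag{11}$$

Divide time into blocks of length $b=\lfloor Nx^2/4\rfloor+1$. A window consists of whole blocks and at most $2(b-1)$ further samples. On the latter the signal has energy at most $x^2/2$. By (2),
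$$r_\tau^2\le\frac{x^2}2+\sum_{\text{blocks }I\subset W_\tau}\frac{|c_\tau(I)|^2}{E(I)}.$$
Summing over alarms and using (11) gives $A_Tx^2/2\le B(T+N)/b$. Hence $P^*\le8B/(Nx^4)$.

For finite $D$ and $0\le j\le\log_2D$, consider the times $\tau\in[0,T)$ with $2^j\le E_\tau<2^{j+1}$, and let $U_j$ be the union of their windows. Among $N$ consecutive times, the first and last such windows cover all the others. So $E(U_j)\le2^{j+2}\lceil T/N\rceil$. By (11) with $I=U_j$, these times contribute at most $4B\lceil T/N\rceil$ to $\sum r_\tau^2$. Summing over $j$ gives $P_D^*\le4B(1+\log_2D)/(Nx^2)$.

*Lower bound.* The input used for (3) has $E_\tau=1$. It proves the claim if $Nx^2<1$, if $x^2>1/10$, or if $D<200$. In the remaining case put
$$\ell=\lceil4Nx^2\rceil,\quad m=\Big\lfloor\frac N{2\ell}\Big\rfloor,\quad L=\min\Big\{\Big\lfloor\frac N{\ell+m}\Big\rfloor,\ \lfloor\log_{100}(D/2)\rfloor\Big\}.$$
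Then $\ell\le5Nx^2\le N/2$, $m\ge1/(20x^2)$ and $L\ge1$.

Let $v$ consist of the last $\ell$ samples of the chirp, scaled to unit energy, followed by $m$ zeros. Form an input of period $2N$ as follows. Place the bursts $10v,10^2v,\dots,10^Lv$ consecutively from position 1, set $y_0=y_N=1$, and let the remaining samples be zero. Every window satisfies $1\le E_\tau\le\sum_{j=0}^L100^j\le D$.

Consider the window ending $d$ samples after the last nonzero sample of burst $j$, where $0\le d<m$. Its nonzero samples are $y_0$ and the first $j$ bursts, so its energy is at most $100^j/0.99$. Since $d\ell\le N/2$, burst $j$ contributes a correlation of modulus
$$\frac{10^j}{\sqrt{\ell N}}\Big|\sum_{k=0}^{\ell-1}e^{2\pi ikd/N}\Big|\ge\frac2\pi\,10^j\sqrt{\ell/N}.$$
The earlier samples contribute at most $\frac19\,10^j\sqrt{\ell/N}$. Therefore
$$r_\tau\ge\sqrt{0.99}\,\Big(\frac2\pi-\frac19\Big)\sqrt{\ell/N}\ge\tfrac12\sqrt{\ell/N}\ge x .$$
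After a uniform random shift, $P_D^*\ge Lm/(2N)$. Depending on which term defines $L$, this is at least $1/(4+400Nx^4)$ or at least a constant times $\log D/(Nx^2)$. ∎

The construction explains the loss. A short piece of a chirp is narrowband, so it correlates with many adjacent shifts of the signal. The next, louder piece then makes the earlier ones negligible in the normalization.

### 4.3 Probability of Detection

Suppose the window holds a multiple of $s$ in circular white Gaussian noise, and let $\Lambda$ be the ratio of signal energy to noise variance. Detection occurs when
$$|\sqrt\Lambda+Z|^2\ge Y\,x^2/(1-x^2),$$
where $Z$ is standard complex Gaussian and $Y$ is a sum of $N-1$ independent unit exponentials. If $x\to0$ and $Nx^2\to\infty$, the right side is $(1+o(1))Nx^2$ in probability. For every fixed $\eta\in(0,1)$, the probability of detection thus tends to one if $\Lambda\ge(1+\eta)Nx^2$, and to zero if $\Lambda\le(1-\eta)Nx^2$.

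Now require $P^*\le\alpha$, where $N\alpha\to\infty$ and $\alpha\log^5N\to0$. By Theorems 1 and 4, the best signals need $\Lambda=(1+o(1))/\alpha$. By Theorem 5, the chirp needs $\Lambda\asymp\sqrt{N/\alpha}$, which is larger by a factor of order $\sqrt{N\alpha}$.

## 5. Conclusions

In white Gaussian noise, all signals of the same length give the same NMF performance. Over all stationary noise they do not. When $x\to0$ and $Nx^2/\log^5N\to\infty$, the best false alarm guarantee is asymptotically $1/(Nx^2)$, and random binary codes attain it. In this range the chirp is worse by a factor of order $\min\{x^{-2},Nx^2\}$, although the full loss requires very large swings in the noise level.

The numerical constants were not optimized and are not intended for setting thresholds at the values $N\le1000$ tested in [1]. We have not determined the exact minimax constant for fixed $Nx^2$, nor the slowest growth of $Nx^2$ for which (10) holds. Appendix A gives the order of the minimax value for all $N$ and $x$.

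## Appendix A. Worst-Case Second Moment of the NMF

The input $y_k=z^k$ gives a constant NMF output. Let
$$K(s)=\sup_{z\in\mathbb C}\frac{|S(z)|^2}{\sum_{k=0}^{N-1}|z|^{2k}}$$
be the supremum of its square. These inputs are worst up to a constant, in the spirit of Bonsall's test for Hankel matrices [16].

**Theorem 6.** *Every signal satisfies $K(s)\le M(s)\le64e\,K(s)$. Moreover, for all $N\ge2$ and $0<x\le1$,*
$$\inf_sP^*(s,x)\asymp\min\{1,1/(Nx^2)\}.$$

*Proof.* The bound $K\le M$ follows from the analogue of (1) for $M$.

For the upper bound, let $H_\ell=(\bar s_{k-\tau})_{0\le\tau,k<\ell}$. For $0<\rho<1$, conjugation by $\operatorname{diag}(\rho^k)$ gives a Toeplitz matrix with symbol $S(\rho e^{i\omega})$. Hence $\|H_\ell\|^2\le\rho^{-2(\ell-1)}K/(1-\rho^2)$. Taking $\rho^2=1-1/\ell$, or $\rho\to0$ if $\ell=1$, gives
$$\|H_\ell\|^2\le eK\ell.\tag{12}$$

It suffices to prove $\sum_{\tau=0}^{N-1}r_\tau^2\le64eKN$ for every input. Split each of these windows at position $N$ and apply (2). Time reversal preserves $K$ and exchanges the left and right pieces. So it is enough to bound by $32eKN$ the sum
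$$\Sigma=\sum_{\tau=0}^{N-1}\frac{|c_\tau([\tau,N))|^2}{E([\tau,N))}.$$
The sets $I_j=\{0\le\tau<N:4^{-j-1}<E([\tau,N))\le4^{-j}\}$, $j\in\mathbb Z$, are consecutive intervals, possibly empty. Their lengths $\ell_j$ sum to at most $N$, and $E(I_j)\le4^{-j}$.

For $\tau\in I_j$ we have $c_\tau([\tau,N))=\sum_{d\ge0}c_\tau(I_{j+d})$. The $d$th term is produced by a submatrix of $H_{\ell_j+\dots+\ell_{j+d}}$. By (12) and Minkowski's inequality,
$$\Sigma^{1/2}\le2\sum_{d\ge0}2^{-d}\Big(eK\sum_j(\ell_j+\dots+\ell_{j+d})\Big)^{1/2}\le2\sqrt{eKN}\sum_{d\ge0}2^{-d}\sqrt{d+1}.$$
The last sum is at most $\sqrt8$ by Cauchy–Schwarz. This proves the first assertion.

For the second, let $\sqrt N s$ be the first $N$ Rudin–Shapiro signs [17]. The polynomial of each aligned block of length $2^j$ has modulus at most $2^{(j+1)/2}$ on the unit circle. An interval of length $n$ splits into such blocks, at most two of each length. Its polynomial is therefore bounded by $10\sqrt n$.

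For $z=\rho e^{i\omega}$ with $\rho\le1$, Abel summation writes $\sqrt N S(z)$ as a convex combination of the partial sums at $e^{i\omega}$. Their mean length is $\sum_{k<N}\rho^k\le2\sum_{k<N}\rho^{2k}$. Hence $N|S(z)|^2\le200\sum_{k<N}\rho^{2k}$. Reversing the signal covers $|z|>1$, so $K(s)\le200/N$. Markov's inequality gives $P^*\le M/x^2=O(1/(Nx^2))$, and (3) gives the matching lower bound. ∎
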